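# REGRET WITHOUT A CONSENSUS BOUND: A SHORT PROOF FOR SPADE IN DECISION-DEPENDENT GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When players' decisions shift their data and only payoffs are observed, a stable equilibrium can still be learned under shared constraints. Anonymous (2026) prove that their decentralized algorithm SPADE does so with regret and constraint violation $\mathcal O(T^{7/8})$. We give a short, self-contained proof of this theorem. Earlier analyses show that the players' local multipliers nearly agree and then pay for the remaining disagreement. We never estimate the disagreement. The network contributes one term to the basic primal–dual inequality, and that term telescopes once a fixed linear system has been solved. The proof needs no smoothed cost, no contraction property of the weight matrix, and no cap on the stepsize. It also gives $\mathcal O(T^{5/6})$ under a different schedule and applies to the two Nash-seeking variants of SPADE.

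## 1 INTRODUCTION

A deployed decision often changes the data on which it is judged, an effect known as *performativity* (Perdomo et al., 2020). With several decision makers this produces a game (Narang et al., 2023), and shared resources add coupled constraints (Yan & Cao, 2024). A natural target is the *performative-stable equilibrium* (PSE), a profile that is an equilibrium for the data it induces.

SPADE (Anonymous, 2026) seeks the PSE from one payoff observation per round, with neighbors exchanging only Lagrange multipliers. Its main guarantee is Theorem 1 of that paper, proved in its Appendices C and D. The proof unrolls a matrix recursion to bound the consensus error and feeds the result into a dual tracking lemma. It treats the estimator through smoothed costs and the divergence theorem. It then compares each update, term by term, with the update at equilibrium, which introduces a stepsize cap.

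**Our contributions.**

1. **A proof without consensus.** In § 3.1 we obtain the full theorem from one mean value expansion and one telescoping inequality. The key step is the treatment of the network in (9)–(10).
2. **Fewer hypotheses.** We drop the stepsize cap $\sup_t\gamma_t\sigma_t^2\le\widetilde\mu/\nu$. We also do not use the condition $\sigma_2(A)<1$ on the second singular value of the weight matrix, which the original consensus lemma assumes.
3. **Consequences.** In § 3.2 the same inequality gives the rate $\mathcal O(T^{5/6})$ and the bounds for SPADE-NE and SPADE-MP.

| Analysis | Local multipliers | Network property used | Estimator bias |
|---|---|---|---|
| Meng et al. (2022) | consensus and tracking bounds | $\sigma_2(A)<1$ | smoothed cost |
| Anonymous (2026) | consensus and tracking bounds | $\sigma_2(A)<1$ | smoothed cost |
| **This paper** | **one telescoping term** | **connectivity** | **mean value theorem** |

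Table 1: Ingredients of the closest payoff-based analyses. The first concerns a different algorithm, for time-varying games.

**Related work.** The original proof is the only earlier proof of the theorem that we know. The model and the modulus $\widetilde\mu$ come from Yan & Cao (2024). The closest analyses without performativity also unroll a geometric consensus bound (Meng et al., 2022, Lemma 2; Meng et al., 2023, Lemma 1). Yin et al. (2026) avoid multiplier consensus with a different algorithm, whose limit need not be a variational equilibrium. We change neither the algorithm nor its target.

Our tools are classical. The projection and summation steps follow Zinkevich (2003) and Nedić & Ozdaglar (2009). Bounding the bias of a one-point estimator by a Taylor expansion goes back to Spall (1997). Solving a Poisson equation and summing by parts is a standard way to handle Markovian noise (Benveniste et al., 1990), and we apply that device to the weight matrix. The solution plays the role of the equilibrium value of the auxiliary variable of Yi & Pavel (2017). Li et al. (2026) analyze an algorithm with such a variable through a Lyapunov function with cross terms. In those methods the players update and exchange the auxiliary variable, whereas here it appears only in the proof.

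## 2 PRELIMINARIES

Player $i\in[n]$ chooses $\theta_i\in\Omega_i\subset\mathbb R^d$ and pays $J_i(\xi_i;\theta)$, where $\theta\in\Omega=\prod_i\Omega_i$ and $\xi_i\sim\mathcal D_i(\theta)$. The shared constraint is $\sum_i g_i(\theta_i)\le0$, with $g_i$ valued in $\mathbb R^m$. Norms are Euclidean, $P$ denotes projection, and $\nabla_i=\nabla_{\theta_i}$. Put

$$F_\delta(\theta):=\big(\mathbb E_{\xi_i\sim\mathcal D_i(\delta)}\nabla_iJ_i(\xi_i;\theta)\big)_{i\in[n]},\qquad F(\theta):=F_\theta(\theta).$$

We stack the constraint functions as $g(\theta):=(g_i(\theta_i))_i\in(\mathbb R^m)^n$, with block diagonal Jacobian $\nabla g$. For $c\in\mathbb R^m$ we write $\mathbf 1c:=(c,\dots,c)$.

**Definition 1 (Variational PSE)** *A profile $\theta^*\in\Omega$ is a variational PSE with multiplier $\lambda^*\in\mathbb R_+^m$ if, with $\bar g:=\frac1n\sum_i g_i(\theta_i^*)$,*

$$\langle F(\theta^*)+\nabla g(\theta^*)^\top\mathbf 1\lambda^*,\ \theta-\theta^*\rangle\ge0\quad\forall\theta\in\Omega,\qquad \bar g\le0,\qquad\langle\lambda^*,\bar g\rangle=0.\tag{1}$$

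Communication uses a symmetric doubly stochastic matrix $A=(a_{ij})$ whose graph is connected. It acts on stacked vectors by $(Ay)_i=\sum_ja_{ij}y_j$. Thus $A\mathbf 1c=\mathbf 1c$, and $\|Ay\|\le\|y\|$ by Jensen's inequality.

### 2.1 Standing assumptions

We keep the assumptions of Anonymous (2026) and their numbering. Each holds for all players, all data values, and all $\theta,\theta'\in\Omega$.

**Assumption 1** $\sum_i\langle\nabla_iJ_i(\xi_i;\theta)-\nabla_iJ_i(\xi_i;\theta'),\theta_i-\theta_i'\rangle\ge\mu\|\theta-\theta'\|^2$, with $\mu>0$.

**Assumption 2** In Wasserstein-1 distance, $W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\varepsilon_i\big(\sum_jp_{ij}\|\theta_j-\theta_j'\|^2\big)^{1/2}$, where $p_{ij}\ge0$ and $\sum_jp_{ij}=1$.

**Assumption 3** $\Omega_i$ is a compact convex set with nonempty interior.

**Assumption 4** $J_i$ is convex in $\theta_i$, and $\|\nabla_iJ_i(\xi_i;\theta)-\nabla_iJ_i(\xi_i';\theta')\|\le L_i(\|\xi_i-\xi_i'\|+\|\theta-\theta'\|)$.

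**Assumption 5** $|J_i(\xi_i;\theta)-J_i(\xi_i';\theta')|\le G_i(\|\xi_i-\xi_i'\|+\|\theta-\theta'\|)$.

**Assumption 6** $g_i$ has convex differentiable components and is $G_g$-Lipschitz on $\Omega_i$.

**Assumption 7** $\sup_{\delta\in\Omega}\mathbb E_{\xi_i\sim\mathcal D_i(\delta)}J_i(\xi_i;\bar\theta)^2<\infty$ for some $\bar\theta\in\Omega$.

**Assumption 8** Some profile in $\Omega$ is strictly feasible, and $\lambda^*$ lies in the known set $\Lambda:=\{\lambda\in\mathbb R^m_+:\|\lambda\|\le\Lambda_{\max}\}$.

The pair $(\theta^*,\lambda^*)$ presupposed here exists by the usual argument. The map $F$ is continuous, so by Brouwer's theorem $\theta\mapsto P_{\mathcal K}[\theta-F(\theta)]$ has a fixed point $\theta^*$ in the feasible set $\mathcal K$. This point minimizes $\langle F(\theta^*),\cdot\rangle$ over $\mathcal K$, and strict feasibility supplies a multiplier. Finally, set

$$\widetilde\mu:=\mu-\sum_iL_i\varepsilon_i\max_j\sqrt{p_{ij}}.$$

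## 3 MAIN ALGORITHMS AND RESULTS

### 3.1 SPADE

Let $\Omega_i$ contain the ball with center $o_i$ and radius $R_i>0$. Throughout, the schedules $\gamma_t,\sigma_t$ are positive and nonincreasing, and $\sigma_t\le\min\{1,R_1,\dots,R_n\}$.

In round $t$ the players draw independent uniform unit vectors $z_i^t\in\mathbb R^d$. The data $\xi_i^t\sim\mathcal D_i(\theta^t)$ are drawn independently of $z^t$, given the past. Player $i$ forms a center, a query, and a gradient estimate:

$$c_i^t=\theta_i^t+\frac{\sigma_t}{R_i}(o_i-\theta_i^t),\qquad\psi_i^t=c_i^t+\sigma_tz_i^t,\qquad\widehat F_i^t=\frac d{\sigma_t}J_i(\xi_i^t;\psi^t)z_i^t.\tag{2}$$

Both $c_i^t$ and $\psi_i^t$ lie in $\Omega_i$ by convexity. Let $\alpha_t:=\gamma_t\sigma_t^2$ and $v^t:=\widehat F^t+\nabla g(\theta^t)^\top\lambda^t$, where $\lambda^t=(\lambda_i^t)_i$ stacks the local multipliers. Starting from $\theta^1\in\Omega$ and $\lambda^1=0$, SPADE sets

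$$\theta^{t+1}=P_\Omega[\theta^t-\alpha_tv^t],\qquad\lambda^{t+1}=P_{\Lambda^n}[A\lambda^t+\gamma_tg(\theta^t)].\tag{3}$$

**Definition 2 (Regret and constraint violation)** *With $\xi_i\sim\mathcal D_i(\theta^*)$,*

$$\mathcal R_i^{\rm PSE}(T):=\sum_{t=1}^T\mathbb E\big[J_i(\xi_i;\theta_i^t,\theta_{-i}^*)-J_i(\xi_i;\theta^*)\big],\qquad\mathcal R_g(T):=\mathbb E\Big\|\Big[\sum_{t=1}^T\sum_{i=1}^ng_i(\theta_i^t)\Big]_+\Big\|.$$

Constants in $\mathcal O(\cdot)$ are deterministic and depend only on the problem data. In explicit rates they also depend on the constants of the schedule.

**Theorem 1 (SPADE on PSE)** *Let Assumptions 1–8 hold with $\widetilde\mu>0$, and put $S_T:=\sum_{t=1}^T\mathbb E\|\theta^t-\theta^*\|^2$. Then, for all $T$ and $i$,*

$$\widetilde\mu S_T\le\mathcal O\Big(\frac1{\gamma_T\sigma_T^2}+\sum_{t=1}^T(\gamma_t+\sigma_t)\Big),\qquad\mathcal R_i^{\rm PSE}(T),\ \mathcal R_g(T)\le\mathcal O\big(\sqrt{TS_T}\big).$$

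*In particular, if $\gamma_t,\sigma_t=\Theta(t^{-1/4})$, then $\mathcal R_i^{\rm PSE}(T),\mathcal R_g(T)\le\mathcal O(T^{7/8})$.*

This contains Theorem 1 of Anonymous (2026). Their condition $\sigma_2(A)<1$ is automatic when all $a_{ii}>0$. Our statement also covers matrices such as $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, for which averaging does not reduce disagreement at all.

**Proof idea.** The complete proof is in Appendices A and B. Adding the projection inequalities for the two updates leaves one term that involves the network. It is at most the inner product of $(A-I)\lambda^t$ with a bounded, slowly moving vector. By (3), $(A-I)\lambda^t$ equals $\lambda^{t+1}-\lambda^t$ up to $\mathcal O(\gamma_t)$. The term therefore telescopes, whether or not the multipliers agree.

### 3.2 A faster schedule and Nash equilibrium

**Corollary 1** *In Theorem 1, the choice $\gamma_t=\Theta(t^{-1/3})$, $\sigma_t=\Theta(t^{-1/6})$ gives $\mathcal R_i^{\rm PSE}(T),\mathcal R_g(T)\le\mathcal O(T^{5/6})$.*

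The gain comes from paying only for the square of the bias, as Drusvyatskiy et al. (2022) do for games without coupled constraints.

For Nash seeking, let $\mathrm{PR}_i(\theta):=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;\theta)$, and replace $F$ by $\nabla\mathrm{PR}:=(\nabla_i\mathrm{PR}_i)_i$ in (1). The regret $\mathcal R_i^{\rm NE}$ is defined with $\mathrm{PR}_i$ in place of $J_i(\xi_i;\cdot)$. Anonymous (2026) give two variants.

- **SPADE-NE** draws $\xi_i^t\sim\mathcal D_i(\psi^t)$ in (2).
- **SPADE-MP** queries $\psi^{t,\pm}=c^t\pm\sigma_tz^t$ and draws $\xi_i^{t,\pm}\sim\mathcal D_i(\psi^{t,\pm})$. The draws are coupled so that, given the past and $z^t$, the mean of $\|\xi_i^{t,+}-\xi_i^{t,-}\|^2$ is at most $\kappa_i^2\|\psi^{t,+}-\psi^{t,-}\|^2$. It uses $\alpha_t=\gamma_t$ and $\widehat F_i^t=\frac d{2\sigma_t}[J_i(\xi_i^{t,+};\psi^{t,+})-J_i(\xi_i^{t,-};\psi^{t,-})]z_i^t$.

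**Theorem 2 (Nash seeking)** *Let Assumptions 3 and 5–8 hold, and let $\nabla\mathrm{PR}$ be Lipschitz and strongly monotone. Then $\mathcal R_i^{\rm NE}(T)$ and $\mathcal R_g(T)$ are at most $\mathcal O(T^{7/8})$ for SPADE-NE with $\gamma_t,\sigma_t=\Theta(t^{-1/4})$. They are at most $\mathcal O(T^{3/4})$ for SPADE-MP with $\gamma_t,\sigma_t=\Theta(t^{-1/2})$, even without Assumption 7.*

The original proofs obtain strong monotonicity of $\nabla\mathrm{PR}$ from a sufficient condition of Yan & Cao (2024). We assume the property directly. Appendix C proves Corollary 1 and Theorem 2.

**Conclusion.** The guarantees for SPADE follow from bounded multipliers, slowly moving actions, and a connected network. The argument solves one linear system for a fixed matrix $A$, so time-varying networks would need a further idea.

## A AUXILIARY LEMMAS

Write $\mathbb E_t$ for expectation given everything before the draws of round $t$.

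**Lemma 1 (Monotonicity)** $\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\widetilde\mu\|\theta-\theta'\|^2$ *for all $\theta,\theta'\in\Omega$.*

*Proof:* Averaging Assumption 1 gives $\langle F_\theta(\theta)-F_\theta(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$. Since $\nabla_iJ_i$ is $L_i$-Lipschitz in $\xi_i$, Assumption 2 gives

$$\|F_\theta(\theta')-F_{\theta'}(\theta')\|\le\sum_iL_iW_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le(\mu-\widetilde\mu)\|\theta-\theta'\|.$$

Combine the two bounds by Cauchy–Schwarz. □

**Lemma 2 (Estimator)** $\mathbb E_t\widehat F^t=F(\theta^t)+\mathcal O(\sigma_t)$ *and* $\alpha_t\mathbb E_t\|\widehat F^t\|^2=\mathcal O(\gamma_t)$.

*Proof:* Fix $\xi_i^t$ and let $f=J_i(\xi_i^t;\cdot)$. The segment from $(c_i^t,\psi_{-i}^t)$ to $\psi^t$ lies in $\Omega$, within $\mathcal O(\sigma_t)$ of $\theta^t$. By the mean value theorem and Assumption 4,

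$$f(\psi^t)=f(c_i^t,\psi_{-i}^t)+\sigma_t\langle\nabla_if(\theta^t),z_i^t\rangle+\mathcal O(\sigma_t^2),\tag{4}$$

uniformly in $\xi_i^t$. The first term on the right does not involve $z_i^t$. By symmetry, $z_i^t$ has mean $0$ and covariance $I/d$. Multiplying (4) by $(d/\sigma_t)z_i^t$ and averaging over $z^t$ therefore gives $\nabla_if(\theta^t)+\mathcal O(\sigma_t)$. Averaging over $\xi_i^t$ proves the first claim.

For the second, $|J_i(\xi_i^t;\psi^t)|\le|J_i(\xi_i^t;\bar\theta)|+G_i\operatorname{diam}\Omega$. Hence $\mathbb E_t\|\widehat F^t\|^2=\mathcal O(\sigma_t^{-2})$ by Assumption 7. □

## B CONVERGENCE OF SPADE

*Proof of Theorem 1:* Write

$$x^t=\theta^t-\theta^*,\qquad y^t=\lambda^t-\mathbf 1\lambda^*,\qquad g^t=g(\theta^t),\qquad g^*=g(\theta^*).$$

These vectors and $\nabla g(\theta^t)^\top\lambda^t$ are $\mathcal O(1)$, by compactness of $\Omega,\Lambda$ and Assumption 6. Lemma 2, together with $\alpha_t\le\gamma_t$ and $\|v\|\le1+\|v\|^2$, then gives

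$$\alpha_t\mathbb E_t\big[\|v^t\|+\|v^t\|^2\big]=\mathcal O(\gamma_t).\tag{5}$$

**One round.** Convexity gives $\nabla g(\theta^*)x^t\le g^t-g^*\le\nabla g(\theta^t)x^t$ componentwise. Using first Lemma 1 and (1), and then $\lambda^t,\lambda^*\ge0$, we get

$$\begin{aligned}\langle x^t,F(\theta^t)+\nabla g(\theta^t)^\top\lambda^t\rangle&\ge\widetilde\mu\|x^t\|^2-\langle\mathbf 1\lambda^*,\nabla g(\theta^*)x^t\rangle+\langle\lambda^t,\nabla g(\theta^t)x^t\rangle\\&\ge\widetilde\mu\|x^t\|^2+\langle y^t,g^t-g^*\rangle.\end{aligned}\tag{6}$$

By Lemma 2, the left side is $\langle x^t,\mathbb E_tv^t\rangle+\mathcal O(\sigma_t\|x^t\|)$.

The projections in (3) are nonexpansive and fix $\theta^*$ and $\mathbf 1\lambda^*$, respectively. Since $A\mathbf 1\lambda^*=\mathbf 1\lambda^*$ and $\|Ay^t\|\le\|y^t\|$,

$$\begin{aligned}\|x^{t+1}\|^2&\le\|x^t\|^2-2\alpha_t\langle x^t,v^t\rangle+\alpha_t^2\|v^t\|^2,\\ \|y^{t+1}\|^2&\le\|y^t\|^2+2\gamma_t\langle Ay^t,g^t\rangle+\gamma_t^2\|g^t\|^2.\end{aligned}\tag{7}$$

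Divide these by $2\alpha_t$ and $2\gamma_t$, add them, and apply $\mathbb E_t$. By (5) and (6),

$$\widetilde\mu\|x^t\|^2\le\mathbb E_t\Delta_t+N_t+\mathcal O(\gamma_t+\sigma_t\|x^t\|),\tag{8}$$

where

$$\Delta_t:=\frac{\|x^t\|^2-\|x^{t+1}\|^2}{2\alpha_t}+\frac{\|y^t\|^2-\|y^{t+1}\|^2}{2\gamma_t},\qquad N_t:=\langle(A-I)y^t,g^t\rangle+\langle y^t,g^*\rangle.$$

**The network term telescopes.** We have $\langle w,(I-A)w\rangle=\frac12\sum_{i,j}a_{ij}\|w_i-w_j\|^2$. By connectivity, the kernel of the symmetric operator $A-I$ is $\{\mathbf 1c:c\in\mathbb R^m\}$. Its range thus consists of all vectors whose blocks sum to zero, so we may fix $u$ with

$$g^*=\mathbf 1\bar g+(A-I)u.$$

Put $M_t:=\langle y^t,g^t+u\rangle=\mathcal O(1)$. By (1), $\langle y^t,\mathbf 1\bar g\rangle=\sum_i\langle\lambda_i^t,\bar g\rangle\le0$. Hence

$$N_t\le\langle(A-I)y^t,g^t+u\rangle=\langle Ay^t,g^t+u\rangle-M_t.\tag{9}$$

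The last inner product is nearly $M_{t+1}$. Indeed, $A\lambda^t\in\Lambda^n$ by convexity and $\theta^t\in\Omega$, so nonexpansiveness in (3) gives

$$\|y^{t+1}-Ay^t\|=\|\lambda^{t+1}-A\lambda^t\|\le\gamma_t\|g^t\|,\qquad\|g^{t+1}-g^t\|\le G_g\alpha_t\|v^t\|.$$

Both factors of the inner product are bounded, so (5) and (9) yield

$$N_t\le\mathbb E_tM_{t+1}-M_t+\mathcal O(\gamma_t).\tag{10}$$

**Summation.** Suppose that $0\le e_t\le K$ and that $\beta_t>0$ is nonincreasing. With $1/\beta_0:=0$,

$$\sum_{t=1}^T\frac{e_t-e_{t+1}}{\beta_t}\le\sum_{t=1}^Te_t\Big(\frac1{\beta_t}-\frac1{\beta_{t-1}}\Big)\le\frac K{\beta_T}.$$

As $\alpha_T\le\gamma_T$, this shows $\sum_{t\le T}\Delta_t\le\mathcal O(1/\alpha_T)$. Insert (10) into (8), take expectations, and sum:

$$\widetilde\mu S_T\le\mathcal O\Big(\frac1{\alpha_T}+\sum_{t=1}^T\gamma_t+\sum_{t=1}^T\sigma_t\mathbb E\|x^t\|\Big).\tag{11}$$

Here $\mathbb E[M_{T+1}-M_1]=\mathcal O(1)$ has been absorbed, because $1/\alpha_T+\gamma_T\ge2$. Since $\|x^t\|=\mathcal O(1)$, the first claim of the theorem follows.

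Assumption 5 gives $\mathcal R_i^{\rm PSE}(T)\le G_i\sum_t\mathbb E\|x^t\|$. Feasibility of $\theta^*$ and Assumption 6 give

$$\mathcal R_g(T)\le\mathbb E\Big\|\sum_{t,i}\big(g_i(\theta_i^t)-g_i(\theta_i^*)\big)\Big\|\le\sqrt n\,G_g\sum_t\mathbb E\|x^t\|.$$

By Cauchy–Schwarz, $\sum_t\mathbb E\|x^t\|\le\sqrt{TS_T}$, which proves the second claim. For $\gamma_t,\sigma_t=\Theta(t^{-1/4})$, each term on the right of (11) is $\mathcal O(T^{3/4})$, so $\sqrt{TS_T}=\mathcal O(T^{7/8})$. □

## C THE FASTER SCHEDULE, SPADE-NE, AND SPADE-MP

*Proof of Corollary 1:* Let $K$ be the constant in (11). Use $K\sigma_t\|x^t\|\le\frac{\widetilde\mu}2\|x^t\|^2+\frac{K^2}{2\widetilde\mu}\sigma_t^2$ and move $\frac{\widetilde\mu}2S_T$ to the left. This gives

$$S_T\le\mathcal O\Big(\frac1{\gamma_T\sigma_T^2}+\sum_{t=1}^T(\gamma_t+\sigma_t^2)\Big)=\mathcal O(T^{2/3}),$$

so $\sqrt{TS_T}=\mathcal O(T^{5/6})$. □

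*Proof of Theorem 2:* The derivation of (11) uses the costs and the feedback only through the conclusions of Lemmas 1 and 2. It allows any positive nonincreasing $\alpha_t\le\gamma_t$. For $F=\nabla\mathrm{PR}$, the conclusion of Lemma 1 is now a hypothesis, so it remains to check that of Lemma 2.

Both variants satisfy $\mathbb E_t\widehat F_i^t=(d/\sigma_t)\mathbb E_t[\mathrm{PR}_i(\psi^t)z_i^t]$. For SPADE-MP this uses the symmetry $z^t\mapsto-z^t$. Applying (4) to $f=\mathrm{PR}_i$ shows that the bias is $\mathcal O(\sigma_t)$.

For SPADE-NE the second moment bound is unchanged, because Assumption 7 is uniform in $\delta$. For SPADE-MP, Assumption 5, the coupling, and $\|\psi^{t,+}-\psi^{t,-}\|^2=4n\sigma_t^2$ give $\mathbb E_t\|\widehat F_i^t\|^2\le2nd^2G_i^2(1+\kappa_i^2)$. In both cases $\alpha_t\mathbb E_t\|\widehat F^t\|^2=\mathcal O(\gamma_t)$.

Thus (11) holds, and it gives $S_T=\mathcal O(T^{3/4})$ for SPADE-NE and $S_T=\mathcal O(T^{1/2})$ for SPADE-MP. Since $\nabla_i\mathrm{PR}_i$ is bounded on $\Omega$, regret and constraint violation are again at most $\mathcal O(\sqrt{TS_T})$. □
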